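# Hashing for adaptive sketches of data streams in nearly optimal space and time

Claude

*Autonomous unpublished manuscript*

**Introduction.** A turnstile stream is a sequence of records $(i,v)$, each of which adds $v$ to the frequency $f_i$ of an item $i\in[n]$. Algorithms for such streams keep a linear sketch $\sum_i f_iA_i$. They are usually first analyzed under the assumption that the column $A_i$ is computed from $h(i)$, for a fully random function $h:[n]\to\{0,1\}^w$.

Such a function cannot be stored, and its replacement has two jobs. It must give the sketch the right distribution, which involves all $n$ items. It must also look random wherever it is evaluated afterwards, for instance on the heavy items that have been discovered. The $F_1$ algorithm of Ganguly and Kar [5] shows both needs. It uses Nisan's generator for the light items and Siegel's set-uniform hashing for the heavy ones, which it finds with a separate sketch. We ask for one fast function that does both jobs for every sketch, even when each use of $h$ depends on the results of earlier uses.

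A *$t$-bit sketch event* is a set of functions of the form $\{h:\sum_i\phi_i(h(i))=y\}$. Here $y$ lies in an abelian group $G$ of order at most $2^t$, and the $\phi_i$ are arbitrary maps into $G$. A *query of cost $t$* partitions the set of all functions into at most $2^t$ such events, and is answered by naming the one that contains $h$. An *adaptive procedure of cost $s$* accesses $h$ only through queries, of total cost at most $s$ on every run. It chooses each query from the earlier answers, using private coins and unlimited computation. The following are examples of queries.

- A pass over the stream that maintains $t$ bits of linear counters costs $t$.
- Reading $h(i)$ at a chosen item costs $w$.
- A scan of the universe for the top $k$ items costs $O(kw)$. Here all pairs $(i,u)$ are ranked, say by an estimate computed from an earlier sketch, and the best $k$ pairs $(i,h(i))$ are returned. There are at most $2^{2kw}$ answers when $n\le2^w$. An answer is correct exactly when the number of items contradicting it is $0$ modulo $n+1$.

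The model therefore includes multi-pass sketches, heavy hitter and peeling decoders, and min-wise samples. Random bits of an item that are used jointly must fit in its $w$-bit hash value.

**Previous Work.** Indyk [9] showed that Nisan's generator [15] fools every $s$-bit linear sketch. Its error can be made exponentially small in $s$, so it also tolerates adaptivity (see [2]). However, it needs $O(s\log n)$ bits, and an evaluation takes $O(\log n)$ operations on $\Theta(s)$-bit strings. The generator of Gopalan, Kane and Meka [6], applied to sketches in [10], achieves such an error with $O(s\log^2s)$ bits. No constant or polylogarithmic bound in $s$ is given there for its evaluation time.

The Nisan–Zuckerman generator [16] needs $O(s)$ bits. A variant in [14] uses $s\,\mathrm{polylog}\,s$ bits and polylogarithmic time per output bit. Both produce only $s^{O(1)}$ bits, and their error is too large for a union bound over adaptive runs. Faster or smaller derandomizations are known for particular estimators [13, 12, 11].

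Siegel [19] and Pagh and Pagh [17] give constant-time functions that are uniform on a set of keys, and the latter construction withstands adaptive choices of the keys [1]. There the number of keys cannot exceed the storage, whereas a sketch depends on all $n$ keys.

**This work.** Call a random function $h$ *$(s,\delta)$-uniform* if every $s$-bit sketch event $\mathcal E$ satisfies
$$\Pr[h\in\mathcal E]\ \ge\ (1-\delta)\Pr[U\in\mathcal E]-\delta2^{-s},\tag{1}$$
where $U$ is fully random. This extends uniformity on a set from events that fix a few values to events that involve all items.

Inequality (1) takes care of adaptivity, by the argument of [18]. Fix the coins of a procedure of cost $s$. It has at most $2^s$ transcripts, and each is an $s$-bit sketch event over a product of groups. Summing the shortfalls allowed by (1) shows that its transcripts under $h$ and under $U$ are within statistical distance $2\delta$.

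For $n\le2^w$, $w\le s\le2^w$ and constants $\gamma,c>0$, we construct two $(s,s^{-c})$-uniform functions (Theorem 9). Time counts operations on $O(w)$-bit numbers.

| | Space in bits | Worst-case evaluation time |
|---|---|---|
| (a) | $O(s^{1+\gamma})$ | $O(1)$ |
| (b) | $O(s\log^*s+w^{1+\gamma})$ | $(\log s)^{O(1)}$ |

Any analysis of an adaptive procedure of cost $s$ that assumes a random oracle thus holds for these functions, up to $2s^{-c}$ in probability. If $s\le nw$ and $\delta\le1/2$, then (1) forces every pattern on $s-1$ output bits to occur, so $s-1$ bits are necessary. We do not obtain $O(s)$ bits and $O(1)$ time together, and our error is inverse polynomial in $s$ rather than in $n$.

**Algorithm.** An *item structure* computes $h(i)$ from a constant number of entries of tables of length $s^{O(1)}$, however large $n$ is. A *table structure* then replaces long tables by shorter ones.

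*Notation.* Until the last step, assume that $s\ge w^{1+\gamma}$ and that $s$ is large. Put $S=\lceil s/w\rceil$, so that $s=S^{O(1)}$. A quantity is *small* if it can be made $O(s^{-c'})$ for any prescribed constant $c'$ by adjusting the constants of the construction. We write $\delta$ for such an inverse power of $s$, and $C$ for constants.

Let $P$ be a prime in $[2^{C_0w},2^{C_0w+1}]$, where the constant $C_0$ is chosen last. A *word* is an element of $\mathbb F=\mathbb F_P$. A random index in $[k]$ is a word reduced modulo $k$, and takes each value with probability $(1\pm k/P)/k$. So $s^{O(1)}$ independent indices with $k\le s^{O(1)}$ may be treated as exactly uniform. For the same reason it suffices to construct $h:[n]\to\mathbb F$ and reduce it modulo $2^w$. All densities are relative to the uniform distribution.

The item structure is built from the following *basic function*.

1. A random polynomial of degree at most $1$, reduced modulo $N=s^{O(1)}$, sends $i$ to a *bucket*.
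2. Each bucket has its own random polynomial of degree at most $1$. The bit length of its value at $i$ is the *level* of $i$, and is found in constant time [4].
3. Each pair of a bucket and a level has its own random polynomial of degree at most $64$. Its value at $i$ is the output.

The item structure sends $i$ to one of $R=s^{O(1)}$ *parts* by a random polynomial of degree at most $3$, and uses an independent basic function in each part. The coefficients of the basic functions form $69$ tables, one for each coefficient position. An evaluation reads one entry of each.

The table structure needs a locally computable form of the Nisan–Zuckerman generator, which is proved in the analysis.

**Lemma 1.** *Let $4\le\lambda\le S^{1/8}$. There is a generator with a seed of $O(\lambda^2S)$ words that fools, with small error, all programs with $P^{O(S)}$ states that read $s^{O(1)}$ words once in a fixed order. Each output word is computed in time $(\log s/\log\lambda)^{O(1)}$.*

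A table is divided into *units* of $d$ words. Definition (1) applies to tables, with units in place of items.

A *$(b,k)$-split* arranges the units in teams of $b$ and the teams in rows of $k$, padding the last row with dummy units. Each team gets a random shift $r\in\mathbb Z_b$, and each row gets a random shift $r'\in\mathbb Z_k$. The unit at position $j$ of the team at position $j'$ is marked $(j'-r',\,j-r)$. Units whose mark has second coordinate $0$ are *kept*. The other units are collected by their marks into $(b-1)k$ *labels*, each containing one unit of every row. The kept units may be split again.

Each label has a *seed* $x\in\mathbb F^m$, where $m=\lceil Cd\log s\rceil$. Its words are given by a *code*
$$c(x)_i=\alpha_{i,0}+\sum_{r=1}^t\alpha_{i,r}\,x_{\pi(i,r)},$$
where $t$ is a constant, the $\alpha_{i,r}$ are words, and $\pi(i,r)\in[m]$. The descriptions of the codes of all labels, in order of creation, form the output of one generator from Lemma 1. A *round* consists of one or more splits followed by this encoding. It replaces a table by shifts, seeds and the units that are finally kept.

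**Analysis.** We first show that the basic function preserves the distribution of one fixed sketch. We then deduce (1) for the item structure, and finally show that rounds preserve (1).

A function has *degree $r$* if it is a sum of functions of at most $r$ coordinates each. The next lemma is an $L_2$ form of [6, Lemma 4.1] and uses the same method.

**Lemma 2.** *Let $z_i$ map $\mathbb F$ to the unit circle. Put $v_i=1-|\mathsf Ez_i|^2$ and $\varepsilon=\sum_{i\ne j}v_iv_j$. There is a $Q$ of degree $31$ such that $\|\prod_iz_i(u_i)-Q(u)\|_2\le C\varepsilon$ whenever the $u_i$ are uniform and $64$-wise independent.*

*Proof.* Set aside the factor with the largest $v_i$, and multiply by it at the end. The sum $v$ of the remaining $v_i$ satisfies $v^2\le\varepsilon$. If $v>1$ take $Q=0$. The case $v=0$ is trivial.

Otherwise rotate each $z_i$ so that $\mathsf Ez_i\ge0$, and write $z_i=e^{\mathrm i\theta_i}$ with $|\theta_i|\le\pi$. Then $\mathsf E\theta_i^2\le5v_i$. Let $I_i$ indicate that $|\theta_i|>v^{1/4}$, and let $J=\sum I_i$, so that $\mathsf EJ\le5\sqrt v$. Up to a constant of modulus one, the product equals $Ae^{\mathrm i\Theta}$. Here $A=\prod(1+(z_i-1)I_i)$, and $\Theta$ is $\sum\theta_i(1-I_i)$ minus its mean.

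Let $A'$ consist of the terms of degree below $16$ in the expansion of $A$. Then $|A-A'|\le C\binom J{16}$, and
$$\mathsf E\tbinom J{16}^4\le C\sum_{j=16}^{64}(5\sqrt v)^j\le Cv^8 .$$
Let $T$ be the Taylor polynomial of $e^{\mathrm i\Theta}$ of degree $15$. Then $|e^{\mathrm i\Theta}-T|\le|\Theta|^{16}$, and $\mathsf E\Theta^{64}\le C(\sqrt v+v^{1/4})^{64}$. Both errors are therefore $O(v^2)$ in $L_4$. Since $|A|=|e^{\mathrm i\Theta}|=1$, Hölder's inequality gives $\|Ae^{\mathrm i\Theta}-A'T\|_2=O(v^2)$. □

Fix a sketch with $|G|\le2^s$. Let $\Delta_i=\phi_i(u)-\phi_i(u')$ for independent uniform words $u,u'$. For a character $\chi$ of $G$ put
$$v_i(\chi)=1-|\mathsf E\chi(\phi_i(u))|^2=\tfrac12\mathsf E|1-\chi(\Delta_i)|^2,\qquad V(\chi)=\sum_iv_i(\chi).$$
The *weight* of item $i$ is $\sigma_i=\max_\chi v_i(\chi)/(1+V(\chi))$. Every sketch has few heavy items in this sense. Similar counts are used to sparsify Cayley graphs [8].

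**Lemma 3.** $\sum_i\sigma_i=O(s^3\log(2n))$.

*Proof.* For $D\ge1$ let $a_i=\max\{v_i(\chi):V(\chi)\le D\}$, attained at $\chi_i$. It suffices to prove $A:=\sum a_i\le(s+1)^3D$ and then sum over the powers of two $D\le2(n+1)$.

Draw $r=s+1$ indices $i_1,\dots,i_r$ independently with probabilities $a_i/A$. For $j\ne l$, the expectation of $v_{i_j}(\chi_{i_l})/a_{i_j}$ is at most $D/A$. Fix a draw for which these ratios sum to at most $r^2D/A$.

Since $2^r>|G|$, two subsets of the $r$ characters have equal products. So some $\chi_{i_j}$ is a product of the others with exponents in $\{0,\pm1\}$. Each $\sqrt{v_i}$ is subadditive under products and invariant under inversion. By Cauchy–Schwarz,
$$1\le r\sum_{l\ne j}v_{i_j}(\chi_{i_l})/a_{i_j}\le r^3D/A.\qquad\square$$

**Lemma 4.** *Let $2^{-s}\le\eta\le1$. For a suitable $N=(s/\eta)^{O(1)}$, every sketch with $|G|\le 2^s$ has, under the basic function, a law within $O(\eta)$ in $\ell_1$ of its law under $U$. After conditioning on the hash value of one item, the same holds for sketches of the other items.*

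*Proof.* The conditioning does not change the law of the buckets and levels. It leaves the last polynomials independent of each other, and each $64$-wise independent on the other items. Nothing more is used below.

Put $K=\lceil Cs\rceil$, $\tau=\eta/K^2$ and $K'=s/(\tau\eta^2)$. Let $\Xi_\beta$ be the sum of $\sigma_i\sigma_j$ over $i\ne j$ in bucket $\beta$, and let $\Xi=\sum_\beta\Xi_\beta$. Then $\mathsf E\Xi\le2(\sum\sigma_i)^2/N$. By Lemma 3 we can choose $N$ so that $\Xi\le\eta/K'^2\le1/(4K)$ with probability $1-\eta$. Fix such an assignment to buckets. Let $p_\beta,q_\beta$ be the ideal and actual laws of the sum over bucket $\beta$. The laws $p,q$ of the whole sketch are their convolutions.

*Characters of high variance.* Fix $\chi$, and let $V_\beta$ be the sum of $v_i(\chi)$ over bucket $\beta$. Consider one level, with variance sum $v$ and pair sum $\varepsilon$. By Lemma 2, it contributes to $\hat q_\beta(\chi)$ a factor of modulus at most
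$$\prod_i\sqrt{1-v_i}+C\varepsilon\le1-v/2+C'\varepsilon .$$
The other levels contribute factors of modulus at most $1$. If the level has probability $\rho$, pairwise independence gives $|\hat q_\beta(\chi)|\le1-\rho V_\beta/2+C'\rho^2V_\beta^2$. Choose a level with $\rho$ within a factor $2$ below $1/(4C'\max(1,V_\beta))$. This yields $|\hat q_\beta(\chi)|\le1-\Omega(\min(1,V_\beta))$.

Suppose $V=V(\chi)>K$. Then $\sum V_\beta^2\le V+(1+V)^2\Xi\le2V^2/K$. Either the buckets with $V_\beta\le1$ carry half of $V$, or, by Cauchy–Schwarz, at least $K/8$ buckets have $V_\beta>1$. In both cases $\sum\min(1,V_\beta)\ge K/8$, so $|\hat q(\chi)|\le2^{-2s}$. Also $|\hat p(\chi)|\le e^{-V/2}\le2^{-2s}$.

*Smoothing.* Let $\kappa_\nu$ be the law of a sum containing, for each $i$, an independent Poisson$(\nu)$ number of copies of $\Delta_i$. Then $\hat\kappa_\nu=e^{-\nu V}$. For $g:G\to[-1,1]$, expand $\nu\mapsto\mathsf E_{q*\kappa_\nu}g$ in characters. Drop those with $V>K$, and for the others replace $e^{-\nu V}$ by its Taylor polynomial of degree $6K$. The total error on $[0,1]$ is at most $2^{-s}$.

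The resulting polynomial is bounded by $2$ on $[0,1]$. By Markov's inequality for polynomials (compare [3]), its derivative there is $O(K^2)$. Hence $\|q-q*\kappa_\nu\|_1=O(\eta)$ for $\nu\le\tau$, and the same holds for $p$.

Write $\psi=\sqrt{\kappa_\nu}$, with coefficients $\hat\psi$ in the orthonormal basis of characters. The entropy $H$ satisfies
$$\frac{d}{d\nu}H(\kappa_\nu)=\frac12\sum_{x,i}\mathsf E\Big[\big(\kappa_\nu(x+\Delta_i)-\kappa_\nu(x)\big)\ln\frac{\kappa_\nu(x+\Delta_i)}{\kappa_\nu(x)}\Big]\ge4\sum_\chi V(\chi)|\hat\psi(\chi)|^2 .$$
Here $x$ ranges over the support, and we used $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$. Since $0\le H\le s$, some $\nu\le\tau$ has $\sum V|\hat\psi|^2\le s/\tau$. Fix it, and let $\psi_0$ be the projection of $\psi$ on the characters with $V\le K'$. It is real, $\|\psi-\psi_0\|_2\le\eta$, and $\|\kappa_\nu-\psi_0^2\|_1\le2\eta$. Exchanging one bucket at a time gives
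$$\|p-q\|_1\le O(\eta)+\sum_\beta\|(p_\beta-q_\beta)*\psi_0^2\|_1.\tag{2}$$

*Characters of low variance.* Let $X$ be the sum over bucket $\beta$. In the expansion of $\psi_0(\cdot-X)$, replace each $\overline{\chi(X)}$ by its approximation from Lemma 2, and call the result $\Psi$. These characters have $\varepsilon\le4K'^2\Xi_\beta$. By Parseval, under both laws,
$$\mathsf E\|\psi_0(\cdot-X)-\Psi\|_2^2\le(CK'^2\Xi_\beta)^2 .$$
Each $|\Psi(x)|^2$ has degree $62$, so its expectation is the same under both laws. By Cauchy–Schwarz, the term for $\beta$ in (2) is $O(K'^2\Xi_\beta)$. These terms sum to $O(\eta)$. □

Inequality (1) asks for more than Lemma 4, namely a relative error on exponentially rare events. We obtain it by studying $U$ conditioned on the event. The following facts refine the sampling arguments of [16, 20].

Let $u=(u_1,u_2,\dots)$ have a density $\mu\le e^B$ on a finite product set. Let $\xi_i$ be the logarithm of the conditional density of $u_i$ given $u_{<i}$, so that $\sum\xi_i\le B$. Put $B'=B+\ln(1/\delta)$, and call $u$ *typical* if $\sum_i\min(\xi_i^2,|\xi_i|)\le9B'$. For each set $E$ of coordinates, let $g_E$ be an arbitrary density on those coordinates.

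**Lemma 5.** *The vector $u$ is typical with probability at least $1-\delta$. If $E$ is independent of $u$ and $\theta\ge0$, the following hold.*

1. $\Pr[\ln g_E(u_E)>\theta+\sum_{i\in E}\xi_i]\le e^{-\theta}$.
2. *If $E$ contains each coordinate with probability at most $\rho$, then $\Pr[g_E(u_E)>L]\le2/L+2\rho B$.*
3. *Suppose that each coordinate takes at most $e^a$ values and that the coordinates are divided into rows. Suppose $E$ picks, independently in each row, at most one coordinate, each with probability $\rho$. Then for $0<\zeta\le1$,*
$$\Pr[u\text{ typical},\ \ln g_E(u_E)>2\theta]\le2\exp\big(-\zeta(\theta-10\rho e^{\zeta a}B')\big).$$

*Proof.* We have $\mathsf E\prod_i\frac{1+e^{\xi_i}}{2e^{\xi_i}}\le1$, because $\prod_i(1+e^{\xi_i})/2$ is a density. So $\sum\ln\cosh(\xi_i/2)\le B'$ with probability $1-\delta$. Typicality follows from $\ln\cosh(\xi/2)\ge\min(\xi^2,|\xi|)/9$.

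For part 1, fix $E$. Under the density $\prod_{i\notin E}e^{\xi_i}$, the coordinates in $E$ are uniform. Hence $\mathsf E[g_E\prod_{i\in E}e^{-\xi_i}]\le1$, and Markov's inequality applies.

For part 2, let $D_E$ be the relative entropy of $u_E$ from uniform. The chain rule gives $D_E\le\sum_{i\in E}\mathsf E\xi_i$ and $\mathsf E\xi_i\ge0$, so $\mathsf ED_E\le\rho B$. Relative entropy dominates the squared Hellinger distance. So an event of $u_E$ with probability $\pi$, and with probability $\pi_0$ under the uniform law, satisfies
$$(\sqrt\pi-\sqrt{\pi_0})^2\le D_E.\tag{3}$$
For our event $\pi_0\le1/L$, and so $\pi\le2/L+2D_E$.

For part 3, use $e^{\zeta\xi}-1\le\zeta\xi+\zeta e^{\zeta a}\min(\xi^2,|\xi|)$ for $\xi\le a$. For typical $u$ it gives
$$\mathsf E_E\exp\Big(\zeta\sum_{i\in E}\xi_i\Big)\le\exp\Big(\rho\sum_i(e^{\zeta\xi_i}-1)\Big)\le\exp(10\rho\zeta e^{\zeta a}B').$$
Combine Markov's inequality with part 1. □

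**Lemma 6.** *With fully random tables, the item structure is $(s,O(\delta))$-uniform.*

*Proof.* Fix a sketch event $\mathcal E$ of ideal probability $p\ge\delta2^{-s}$. For other events (1) is trivial. Let $u$ be $U$ conditioned on $\mathcal E$, so that $B,B'=O(s)$. Take $R=\lceil(s/\delta)^3\rceil$ and $L=e^2R/\delta$. The division into parts is independent of $u$.

Let $g_j$ be the marginal density of $u$ on part $j$, and let $\mu_i$ be that on item $i$. Call $(i,v)$ *big* if $\mu_i(v)>4$. By (3) with $\pi_0\le\pi/4$, the expected number of big pairs $(i,u_i)$ is at most $4B$.

A part has *type* $\omega=\emptyset$ if it contains no big pair, and then we put $F(\omega)=1$. It has type $\omega=(i,v)$ if this is its only big pair, and then $F(\omega)=\mu_i(v)$. Call part $j$ *good* if it has a type and $g_j\le4LF(\omega)$. All parts are good with probability $1-O(\delta)$, for the following three reasons.

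First, with probability $1-\delta$ there are $O(s/\delta)$ big pairs. They fall in distinct parts except with probability $O(\delta)$.

Second, call $i$ *exceptional* if $u$ is typical and $|\xi_i|>\sqrt{\delta/s}$. There are $O(s^2/\delta)$ exceptional items. Fix a typical $u$. The other $\xi_i$ sum to at most $O(s^{3/2}/\sqrt\delta)$, so their sum within one part has mean at most $1$. By $4$-wise independence, the fourth central moments of these sums add up, over all parts, to $O(\delta+s^2/R)$. So all these sums are at most $2$, except with probability $O(\delta)$. By Lemma 5(1), with a further loss of $\delta$, every part without an exceptional item has $g_j\le L$.

Third, condition on $i$ being exceptional, on $u_i=v$, and on $i$ lying in part $j$. At a total cost of $\delta$, ignore the pairs $(i,v)$ for which the first two conditions have probability below $\delta/(nP)$. The other coordinates then have density at most $e^Bn/\delta=e^{O(s)}$, and each joins part $j$ with probability at most $2/R$. The function $g_j/\mu_i(v)$ is a density on those that join. By Lemma 5(2), it exceeds $L$ with probability $O(s/R)$. Summing over exceptional items, with probability $1-O(\delta)$ each of them has $g_j\le L\mu_i(u_i)$. This proves that all parts are good with the stated probability.

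Now fix the parts. Let $p_j(\omega,z)$ and $q_j(\omega,z)$ be the ideal and actual probabilities that part $j$ has type $\omega$ and sum $z$. Apply Lemma 4, with $3s$ in place of $s$, to the sketch extended by a counter of big pairs. It shows that $\sum_z|p_j(\omega,z)-q_j(\omega,z)|$ is $O(\eta)$ for $\omega=\emptyset$, and $O(\eta/P)$ for $\omega=(i,v)$.

Put $\vartheta_j=\min(1,q_j/p_j)$, evaluated at the type and sum of part $j$ under $u$. Put $\vartheta_j=0$ if the part has no type. Since the basic functions are independent,
$$\Pr[h\in\mathcal E]\ge\sum_{(\omega_j,z_j)_j:\ \sum z_j=y}\ \prod_j\min(p_j,q_j)(\omega_j,z_j)=p\cdot\mathsf E_u\prod_j\vartheta_j .$$
By the definition of a good part,
$$\mathsf E_u[(1-\vartheta_j)\mathbf 1_{j\text{ good}}]\le4L\sum_\omega F(\omega)\sum_z|p_j-q_j|(\omega,z)=O\big(L\eta(1+4B)\big).$$
Take $\eta=\delta/(RLs)$, use $\prod\vartheta_j\ge1-\sum(1-\vartheta_j)$, and average over the division into parts. □

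We turn to the table structure. The next lemma is a sparse form of Wyner's soft covering argument [21].

**Lemma 7.** *Let $\sqrt S\le m\le S$, let $A$ be a finite set, and let $g:\mathbb F^A\to[0,P^{m/10}]$ have mean at most $1$. For a uniformly random code $c:\mathbb F^m\to\mathbb F^A$, put $Z=\mathsf E_xg(c(x))$. If the constant $t$ is large enough, then $\mathsf E(Z-1)_+$ is small.*

*Proof.* Adding a constant to $g$, we may assume that it is a density bounded by $P^{m/8}$. For $D\subseteq[m]$, let $E(D)$ be the set of coordinates whose $t$ pointers all lie in $D$. Call $u$ *balanced* if the marginal densities satisfy $g_{E(D)}(u)\le P^{|D|/2}$ for all $D$. This condition is automatic for $D=\emptyset$ and for $|D|\ge m/4$.

Let $u$ have density $g$, and let $1\le v=|D|<m/4$. Apply Lemma 5(3) with rows of size one and
$$a=\ln P,\qquad \rho=(v/m)^t,\qquad \zeta=\frac{t\ln(m/v)}{2a},\qquad \theta=\frac{va}4 .$$
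Since $B'\le ma$, we have $10\rho e^{\zeta a}B'\le10ma(v/m)^{t/2}\le va/8$ for large $t$. So $u$ is typical and violates the condition for $D$ with probability at most $2(v/m)^{tv/16}$. There are at most $(m/v)^{2v}$ such sets, and $(v/m)^v\le1/m$. Hence $u$ is unbalanced with probability $\eta\le\delta+2m^{3-t/16}$, which is small.

Let $Z'$ be the contribution of balanced codewords to $Z$. Each codeword is uniform given the pointers, so $\mathsf EZ=1$ and $\mathsf EZ'=1-\eta$. Suppose $x,x'$ agree exactly on $D$. Then $c(x)$ and $c(x')$ agree on $E(D)$ and are independent elsewhere. Therefore
$$\mathsf EZ'^2\le\sum_DP^{-|D|}P^{|D|/2}=(1+P^{-1/2})^m .$$
It follows that $\mathsf E|Z-1|\le\eta+(2\eta+2mP^{-1/2})^{1/2}$. □

The next proof steers the sketch towards its target one label at a time. The idea of reaching a rare event by a sequence of manageable steps appears in [7], for hitting sets.

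**Lemma 8.** *Let a table have $s^{O(1)}$ units of $d$ words, where $\sqrt S\le d\le S^{2/3}$. Consider a round of $O(\log s)$ splits, each with $k\ge S/(d\log s)$ and $bk\le s^{O(1)}$, in which every label has at most $2S$ words. If the shifts, seeds and finally kept units are fully random, then the resulting table is $(s,\delta)$-uniform.*

*Proof.* Fix a sketch event $\mathcal E$ with target $y$ and ideal probability $p\ge\delta2^{-s}$. Number the labels $1,\dots,J$ in order of creation, and let $\Phi_j$ be the contribution of label $j$ to the sketch. Let $p_j$ be the ideal law of the total contribution of the later labels and the finally kept units, so that $p_0(y)=p$. Put
$$g_{j,z}(v)=p_j(z-\Phi_j(v))/p_{j-1}(z),$$
and put $g_{j,z}=0$ if the denominator vanishes. Let $u$ be a uniform table conditioned on $\mathcal E$. Then $g_{j,z}$ is the conditional density of label $j$ of $u$, when the earlier labels sum to $y-z$.

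We claim that, except with small probability over $u$ and the shifts, all these densities are at most $P^{m/10}$ at $u$. Fix a label and condition on the earlier splits. Let $T$ consist of its units, together with the units kept in the same split by the teams that do not meet the label. Then $T$ has one uniformly random unit of each team and is independent of the row shifts. So, given $T$, the label picks one of the $k$ units of $T$ in each row, uniformly and independently. All earlier labels lie outside $T$.

Condition also on $u$ outside $T$. Except with probability $\delta'$, the density of $u_T$ is then at most $1/(\delta'p)=e^{O(s)}$, for any small $\delta'$. Apply Lemma 5(3) with $\rho=1/k$, $a=d\ln P$ and $\zeta=1/a$. Except with small probability,
$$\ln g_{j,z}=O(s/k+a\log s)=O(d\log s\ln P).$$
The claim follows from the choice of $m$ and a union bound over the labels.

Fix the shifts. Let $\bar g_{j,z}$ be $g_{j,z}$ with its values above $P^{m/10}$ replaced by $0$. Put $z_0=y$ and $z_j=z_{j-1}-\Phi_j(c_j(x_j))$. For fixed codes $c_1,\dots,c_J$, telescoping gives
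$$\Pr[\mathcal E]=\mathsf E_x\,p_J(z_J)\ge p\cdot\mathsf E_x\prod_j\bar g_{j,z_{j-1}}(c_j(x_j)).\tag{4}$$

Consider the following randomized program, which starts in state $y$. In state $z$ it reads $c_j$ and computes $Z=\mathsf E_x\bar g_{j,z}(c_j(x))$. It picks each seed $x$ with probability $P^{-m}\bar g_{j,z}(c_j(x))/\max(1,Z)$ and moves to $z-\Phi_j(c_j(x))$. With the remaining probability it rejects. It accepts if it survives all $J$ steps. Its acceptance probability is at most the last expectation in (4).

Suppose the codes are independent and uniform. Without the division by $\max(1,Z)$, a step would sample label $j$ of $u$ exactly, rejecting only if its density exceeds $P^{m/10}$. The division removes probability $\mathsf E(Z-1)_+$, which is small by Lemma 7. By the claim, the rejection probability averaged over the shifts is small.

The program stores an element of $G$ and one code, so it is a mixture of deterministic programs with $P^{O(S)}$ states. By Lemma 1 its rejection probability remains small for the actual codes. Now (4) gives the lemma. □

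*Proof of Lemma 1.* Say that a source has *deficiency* $D$ if its density is at most $P^D$. Conditioning on $r$ words raises the deficiency by at most $r+1$, except with probability $1/P$.

Let $X=(X_1,\dots,X_M)$ have deficiency $D$ and marginal densities $\mu_i$, where $M\le P$. Call $i$ *$\theta$-bad* if $\mu_i(X_i)>P^{\theta+1}$. Since $\mathsf E\prod_i(1+\mu_i(X_i)/M)\le eP^D$, at most $(D+1)/\theta$ indices are $\theta$-bad, except with probability $e/P$. So $\ell$ random indices are all $\theta$-bad with probability at most
$$e/P+\big((D+1)/(\theta M)\big)^\ell.\tag{5}$$

Put $\ell=\lceil C\log s/\log\lambda\rceil$, $M_0=\lceil\sqrt S\rceil$, $r=\lceil S^{1/4}\rceil$ and $\theta=M_0/\lambda$. A *page* consists of $M_0$ cells of four words each. The *inner map* takes a page and outputs $r$ words. Each is the inner product of a fresh random vector with $\ell$ fresh random cells.

Suppose the page has deficiency $1.5\theta$. Given the earlier outputs and their randomness, it has deficiency $2\theta-1$, except with small probability. By (5), some chosen cell is not $1$-bad, except with probability $e/P+(2/\lambda)^\ell$. In that case the chosen cells take a value of probability at most $P^{-2}$. By the leftover hash lemma, the $r$ outputs are uniform up to a small error, even given the randomness of the map.

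Now let $X$ have deficiency $D=O(S)$ and consist of $\lceil\lambda^2(D+1)/M_0\rceil$ pages. Pick $\ell$ random pages, apply independent inner maps, and add the results. By (5), some chosen page is not $\theta$-bad, except with small probability. Condition on the choice of pages, on which is the first such page, and on the other inner maps and the sum of their outputs. Except with small probability, that page has deficiency $\theta+r+3\le1.5\theta$. So the sum is uniform up to a small error, given the inner maps.

Repeat this $r$ times, with fresh choices of pages but the same inner maps. The pages read earlier contain $o(S)$ words, and together with the maps they determine the earlier outputs. Conditioning on those pages keeps the deficiency $O(S)$. We thus extract $r^2$ nearly uniform words from $X$ using $O(\ell^2r)$ random words. Each output needs $O(\ell^2)$ of these words and $O(\ell^2)$ operations.

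Finally, argue as in [16]. Store a uniform $X$, and generate each block of $r^2$ words from it with fresh random words. Given the state of the program, $X$ has deficiency $O(S)$ except with probability $1/P$, so each block adds a small error. For fixed $X$, the fresh words are again read by a program with $P^{O(S)}$ states, and their number has dropped by a factor $S^{1/5}$. After $O(1)$ repetitions with independent tables $X$, at most $S$ fresh words remain, and they are stored. □

It remains to combine the structures. Suppose that, with all other randomness fixed, each hash value depends on at most one fixed unit of some table. Then a sketch event of $h$ is a sketch event of that table, over the same group. So the table may be replaced by an independent $(s,\delta)$-uniform one, and the errors in (1) add. This applies to each of the $69$ tables of the item structure. With units in place of hash values, it also applies to the team shifts, the kept units and the seeds of a round with one split. Tables of single words are bundled into units of $\lceil\sqrt S\rceil$ words, and each seed is one unit.

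Let $b=\lceil S^\alpha\rceil$, where $\alpha=\min(\gamma/2,1/10)$. To a table of $W$ words apply a round with one $(b,k)$-split, where
$$k=\lceil W/(bS)+S/(d\log s)\rceil .$$
Each label has at most $S+d\le2S$ words. The $O(S)$ row shifts are stored. The team shifts, the kept units and the seeds form three tables of $O(W/b+bS)$ words each, to which the same step is applied. At constant depth, all tables have $O(bS)$ words, in units of $\sqrt S(\log s)^{O(1)}$ words.

For (a), store these tables and take $\lambda=b$ in Lemma 1. The space is $O(b^2S)$ words, which is $O(s^{1+\gamma})$ bits. The time is $O(1)$.

For (b), take $\lambda=4$ and continue. Given a table of $\kappa S$ words with $\kappa=O(b)$, apply a round of $\lceil\log_2\kappa\rceil$ successive $(2,k)$-splits, where $k=\lceil S/(d\log s)\rceil\ge\kappa$. Labels again have at most $2S$ words. The shifts are drawn fully at random, and the destination of each unit is recorded in a directory of $O(\kappa S/d)=o(S)$ words.

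The seeds occupy $O(S\log\kappa)$ words. The finally kept units occupy at most $S+2kd=O(S)$ words. They are bundled into units of $m$ words and appended to the seeds, to form one new table. The round thus replaces $\kappa$ by $O(\log\kappa)$, multiplies $d$ by $O(\log s)$, and stores $O(S)$ words.

After $O(\log^*s)$ rounds, $\kappa=O(1)$ and the table is stored. Throughout, $d\le S^{1/2+o(1)}$, so Lemma 8 applies with the same constants. Each word of a table needs at most $t$ words of the next table and $O(1)$ words from Lemma 1. The time is therefore $t^{O(\log^*s)}(\log s)^{O(1)}=(\log s)^{O(1)}$, and the space is $O(s\log^*s)$ bits.

To remove the assumption $s\ge w^{1+\gamma}$, take $\gamma\le1$ and run the construction with $\gamma/3$ in place of $\gamma$ and $\max(s,\lceil w^{1+\gamma/3}\rceil)$ in place of $s$. If $s$ is bounded, then so are $n$ and $w$, and a fully random function can be stored. This completes the proof of our main result.

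**Theorem 9.** *Fix constants $\gamma,c>0$, and let $n\le2^w$ and $w\le s\le2^w$. There are explicit $(s,s^{-c})$-uniform random functions $h:[n]\to\{0,1\}^w$ with either of the following bounds, where time is worst-case and counts operations on $O(w)$-bit numbers:*

*(a) $O(s^{1+\gamma})$ bits of space and evaluation time $O(1)$;*

*(b) $O(s\log^*s+w^{1+\gamma})$ bits of space and evaluation time $(\log s)^{O(1)}$.*

*For either function, the transcript of every adaptive procedure of cost $s$ is within statistical distance $2s^{-c}$ of its transcript under a fully random function.* □
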